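\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title[Equitability of Strategy-Proof Allocation]{Equitability of
Strategy-Proof Allocation under Uniformly Random Lexicographic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $n$ agents with unit demands and independent, uniformly random
preference lists share $n$ divisible goods in unit supply. For fixed $k$,
we show that the best a strategy-proof mechanism can do for the worst-off
agent is to give her, in expectation, $(k^2+o(1))\log\log n/\log n$ of her
top $k$ goods. A Pareto efficient mechanism attains this value, and the
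Synchronized Greedy (Probabilistic Serial) mechanism falls short of it by a
factor of $k$. To reach a fixed share in $(0,1)$, the best strategy-proof
mechanism (not required to be efficient) needs
$k=\Theta(\sqrt{\log n/\log\log n})$, whereas Synchronized Greedy needs
$k=\Omega(\log n)$.
\end{abstract}

\maketitle

\section{Introduction}

A designer who allocates public resources without prices would like to
promise every participant a reasonable amount of something near the top of
her list. Such a promise is impossible when everyone wants the same few
goods. When preferences are diverse, allocations that keep the promise
exist, and the difficulty is to find one when the preferences are reported
by strategic agents.

Schulman and Vazirani~\cite{SV} studied the allocation of divisible goods
under lexicographic preferences. In their \textit{Synchronized Greedy (SG)}
mechanism, all agents simultaneously consume their favorite remaining
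goods. With unit supplies and demands everyone consumes at rate $1$, and SG
is the Probabilistic Serial mechanism of Bogomolnaia and
Moulin~\cite{BM}. In this case it is Pareto efficient, envy-free and
strategy-proof~\cite{SV}. Schulman and Vazirani also proposed a measure of
equitability: the least amount $\beta_k$ that any agent receives from her
top $k$ goods. They observed that SG maximizes $\beta_1$ but not $\beta_2$.
They asked whether the most equitable allocations can be produced by an
incentive compatible mechanism. They also asked how $\beta_k$ behaves under
uniformly random preferences, both for SG and at the optimum.

In this paper we determine how much more equitable than SG a strategy-proof
mechanism can be under such preferences. For fixed or moderately growing
$k$, the answer is a factor of $k$.

The reason is roughly as follows. Some goods happen to be the first choice
of many agents, and some agents happen to begin their lists with $k$ such
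goods. In SG these $k$ goods are drained at the same time, so such an agent
receives about as much as if she had listed only one. At best she could
receive a full portion of each of the $k$. Strategy-proofness allows no
more, because no agent can get more of a good than she would by ranking it
first. The hard part is to attain this limit without losing efficiency or
strategy-proofness on any profile. An agent who holds one good while
preferring another may be part of an improving cycle of trades, and a rule
that prevents such cycles gives other agents something to manipulate. Our
\textit{Seats and Rations (SR)} mechanism overcomes this.

\subsection*{The model}
There are $n$ agents and $n$ divisible goods. One unit of each good is
available, and each agent must receive one unit in all. An
\textit{allocation} is thus a doubly stochastic matrix $a=(a_{ij})$. Agent
$i$ has a list $\pi_i$, a permutation of the goods with $\pi_i(1)$ her
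favorite. Of two different shares, she prefers the one with more of the
first good on her list at which they differ.

A mechanism maps the submitted lists, or bids, to an allocation. It is
\textit{strategy-proof} if, whatever the others bid, no agent obtains a
share she prefers by lying. It is \textit{envy-free} if under truthful bids
no agent prefers the share of another. It is \textit{Pareto efficient} if
under truthful bids no other allocation is weakly preferred by everyone.
These properties are required on \emph{all} profiles. The stronger
\textit{sd} (stochastic dominance) versions of the first two require, for
every $r$, that the agent's own truthful share contain at least as much of
her top $r$ goods as the share it is compared with.

\subsection*{Equitability under random preferences}
Following~\cite{SV}, put
\[ \beta_k=\min_i \sum_{r=1}^k a_{i\pi_i(r)} , \]
and call an allocation \textit{lexicographically most equitable} if it
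lexicographically maximizes $(\beta_1,\ldots,\beta_n)$. Probabilities and
expectations refer to independent, uniformly random lists, bid truthfully.
``With high probability'' (w.h.p.) means with probability tending to $1$ as
$n\to\infty$. Logarithms are natural.

Throughout, $n$ is large and $k=k(n)=o(\log n)$. We write $D_j$ for the
number of agents who bid good $j$ first, and
\[ x=\frac{\log n}{k}, \qquad \tau=\frac{\log x}{x}. \]
Then $x\to\infty$ and $\tau\ge 1/\log n$. For fixed $k$ we have
$\tau\sim k\log\log n/\log n$.

\subsection{Our results}

\begin{itemize}
\item Every strategy-proof mechanism, and every envy-free mechanism, has
$\E\beta_k\le(1+o(1))k\tau$ (Theorem~\ref{thm.limit}).

\item For $2\le k\le\sqrt{\log n}/\log\log n$, a Pareto efficient and
strategy-proof mechanism achieves $\beta_k\ge(1-o(1))k\tau$ w.h.p.\
(Theorems~\ref{thm.pareto}, \ref{thm.sp} and~\ref{thm.equit}). The
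mechanism depends on $k$ and uses a fixed order of the agents.

\item SG has $\beta_k=(1+o(1))\tau$, w.h.p.\ and in expectation
(Theorem~\ref{thm.sg}).

\item If efficiency is not required, the bound $\min\{1,k\tau\}$ is
attained within a constant factor for all $k=o(\log n)$, even by an
sd-strategy-proof mechanism (Theorem~\ref{thm.pools}). For fixed
$\theta\in(0,1)$, the least $k$ at which a strategy-proof mechanism can
have $\E\beta_k\ge\theta$ is $\Theta(\sqrt{\log n/\log\log n})$. For SG it
is $\Omega(\log n)$, and with no incentive constraint it is $O(1)$
(Corollary~\ref{cor.threshold}).
\end{itemize}

The first two items are the main results. We also show that
lexicographically most equitable allocations have $\beta_2\ge1/18$ w.h.p.\
(Appendix~\ref{sec.opt}). So no strategy-proof mechanism produces them, and
on average every such mechanism misses their value of $\beta_2$ by a factor
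$\Omega(\log n/\log\log n)$.

\subsection{Literature}

The closest work is~\cite{SV}. The case $k=1$ is identified there with the
maximum load of $n$ balls in $n$ bins~\cite{Gonnet}. For larger $k$, an
optimum of order $\log k/\log\log n$ is tentatively suggested, by analogy
with the power of two choices~\cite{ABKU}. The optimum is in fact bounded
below by a constant, by standard facts about off-line load
balancing~\cite{ABKU,SEK}. The quantity $\sqrt{\log n/\log\log n}$ is
familiar from two-round parallel load balancing~\cite{ACMR}, where it
arises from limits on communication. Our mechanisms see the whole profile
and are limited only by incentives.

Aziz, Chen, Filos-Ratsikas, Mackenzie and Mattei~\cite{Aziz} bound the
worst-case approximation of cardinal egalitarian welfare by truthful,
envy-free and ordinal mechanisms, and they study random profiles
experimentally. Their bound for truthful mechanisms, like ours, compares an
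agent's amount of a good with what she gets by declaring it her favorite.
Ordinal egalitarian rules have been proposed by Duddy~\cite{Duddy} and by
Demeulemeester and Pereyra~\cite{DP}. The latter show that minimizing the
worst rank assigned is incompatible with weak incentive requirements, and
that under uniform preferences the minimum is $O(\log n)$ in expectation.
Bogomolnaia~\cite{Bog} characterizes Probabilistic Serial by a different
egalitarian criterion, which pools all values of $k$. We know of no earlier
asymptotics for $\beta_k$ with $k\ge2$ under random preferences, either for
SG or for the best strategy-proof mechanism.

Hashimoto, Hirata, Kesten, Kurino and \"Unver~\cite{HHKKU} prove that
Probabilistic Serial is the only mechanism that is sd-efficient,
sd-envy-free and weakly invariant. The last condition says that an agent's
amount of a good does not depend on how she orders the goods below it. It
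follows from strategy-proofness in our sense, and sd-efficiency follows
from Pareto efficiency. Hence any efficient, strategy-proof improvement on
SG must give up sd-envy-freeness, as ours does. Saban and
Sethuraman~\cite{SS} show that the three lexicographic properties do not
characterize SG.

Two of our devices adapt familiar ones from mechanism design with money.
One is to hand each agent's payment to the others, as in~\cite{AGV}. The
other is to let one half of the agents determine what is offered to the
other half, as in~\cite{GHW}.

\section{The Seats and Rations Mechanism}
\label{sec.sr}

Picture each good as a table with $s$ seats. An agent walks down her list
until she finds a free seat, and takes small rations from full tables on
the way. The agents seated at a table divide what is left on it.

In this section and the next, fix $\eps\in(0,1/10)$ and let
$2\le k\le\sqrt{\log n}/\log\log n$, so that $k\tau\le1/\log\log n$. Set
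\[ s=\Big\lfloor\frac{\eps}{5k\tau}\Big\rfloor,\qquad
K=\Big\lfloor\frac{\eps}{10\tau}\Big\rfloor,\qquad \zeta=n^{-3},\qquad
g(D)=\min\Big\{2\tau,\frac{1-2\eps}{D}\Big\}. \]
Note that $(\eps/6)\log\log n\le s\le\log n$, and in particular $s\ge2$.

\subsection*{Moves}
The mechanism maintains a bipartite graph $G$ on the agents and the goods,
initially without edges. A good is \textit{full} if $s$ agents are seated
at it. It is \textit{admissible} for agent $i$ unless it is both full and
connected to $i$ by a path in $G$. In a \textit{move}, agent $i$ goes to
the first admissible good $j$ in her bid, and the edge $ij$ is added to
$G$. If $j$ is not full she sits there. Otherwise she takes a ration of
$j$.

\subsection*{Rations}
If this is her $c$th ration, we call $c$ its \textit{index}. Its size is
$\zeta/c$ plus a \textit{base}, which is
\[ \begin{cases}
g(D_j) & \text{if } c=1,\\
g(D_j+1) & \text{if $2\le c\le k$ and $j$ is not closed},\\
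0 & \text{otherwise.}
\end{cases} \]
Rations of the second kind are called \textit{extra}. A good is
\textit{closed} once $K$ extra rations have been taken from it, or once an
agent who took more than $K$ rations is seated at it.

\subsection*{Fines}
The \textit{fine} of an agent who takes $c$ rations in all is
\[ \phi(c)=2n\zeta c+
\begin{cases} 2\tau c & \text{if } c\le K,\\ 4\tau K & \text{if } c>K.
\end{cases} \]
Fines deter an agent from lengthening her walk in order to make her own
table inadmissible for others.

\subsection*{The four stages}
\begin{enumerate}
\item Agents $1,\ldots,n$ in turn make one move each, necessarily to their
first choices.
\item In the same order, each agent who is still unseated (a
\textit{walker}) moves until she sits.
\item An agent seated alone at a good fills the rest of her demand from it.
Suppose $u\ge2$ agents are seated at a good, and the amount $R$ of it
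remains after the rations. Then each of them receives
\begin{equation}\label{eq.share}
\frac1u\Big(R-(\text{her fine})+(\text{the mean fine of the other $u-1$})\Big).
\end{equation}
\item Agents $1,\ldots,n$ in turn fill their remaining demands from what is
left, greedily in the order of their bids.
\end{enumerate}

A walker always finds a seat, since at most $n/2$ goods are full. The moves
do not depend on the sizes of the rations. Let $B=2k\tau+n\zeta$.

\begin{lemma}\label{lem.feasible}
The SR mechanism produces an allocation. The rations of any agent total at
most $B$, and she receives more than $B$ of the good at which she sits.
After Stage~3, nothing is left of a good with two or more seated agents,
and at most $B$ is left of a good with one.
\end{lemma}

\begin{proof}
At most $k$ of an agent's rations have a nonzero base, so her rations total
at most $B$. Also $B\le 2\eps/(5s)+n^{-2}<\eps/(2s)$. The rations taken
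from one good total at most $(1-2\eps)+2\tau K+n\zeta\le1-\eps$, so
$R\ge\eps$. Every fine is at most $2/n+4\tau K\le\eps/2$. Hence the
amounts~\eqref{eq.share} lie between $\eps/(2s)$ and
$(1+\eps/2)/2\le1-B$, and they sum to $R$. A good with one seated agent
supplies no rations, and she takes between $1-B$ and $1$ of it. Stage~4
completes the allocation because total supply equals total demand.
\end{proof}

\section{Properties of the Seats and Rations Mechanism}

\subsection{Pareto Efficiency}

\begin{theorem}\label{thm.pareto}
The SR mechanism is Pareto efficient.
\end{theorem}

\begin{proof}
Draw an arc $j\to j'$ if some agent holds a positive amount of $j'$ and
prefers $j$ to $j'$. As in~\cite{BM}, it suffices to show that there is no
directed cycle. Indeed, suppose that everyone weakly prefers some other
allocation, and take the first good in a topological order whose division
changes. Some agent loses part of it. She must then gain a good she
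prefers, and that good comes earlier in the order, a contradiction.

When an agent moves to $j'$, every good she prefers to $j'$ is inadmissible
for her, so it is full and connected to her. Thus an arc arising from
Stages~1--3 has a \textit{witness}, namely a move to its head. The tail of
the arc is full before that move, and its two ends are connected in $G$
after it.

Full goods are gone before Stage~4, so every arc into a full good has a
witness and comes from a full good. An arc between goods that are not full
arises in Stage~4, and its tail is exhausted before its head. So a directed
cycle would consist of full goods.

Take a simple such cycle and a witness for each arc. The witnesses are
distinct moves. Let the last be the move of agent $i$, witnessing
$j\to j'$. The other witnesses show that, just before this move, $j'$ is
full and connected to $j$. At that time $j$ is connected to $i$. So $j'$ is
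inadmissible for $i$, a contradiction.
\end{proof}

\subsection{Strategy-Proofness}

A lie can change which rations the other agents take. The following
standard property of spanning forests limits this effect. In a sequence of
edges, call an edge \textit{useful} if its ends are not connected by
earlier edges.

\begin{lemma}\label{lem.forest}
If $q$ edges are inserted anywhere in a sequence, then no original edge
becomes useful, and at most $q$ original edges cease to be useful.
\end{lemma}

\begin{proof}
Insertions preserve connections, which gives the first claim. The number of
useful edges equals the number of vertices minus the final number of
components, so it does not decrease. The inserted edges contribute at most
$q$ to it.
\end{proof}

\begin{theorem}\label{thm.sp}
The SR mechanism is strategy-proof.
\end{theorem}

\begin{proof}
Fix the bids of all agents but $i$, and compare a \textit{truthful run}
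with a \textit{lying run}. If $i$ makes the same moves in both, then
Stages~1--3 coincide, and in Stage~4 the truthful bid gives her the best
share available.

Otherwise her moves first differ after she has taken $c\ge0$ rations. She
goes to a good $A$ in the truthful run, and to a good $A'$ that she likes
less in the lying run. Every good she prefers to $A$ is inadmissible from
then on and is gone before Stage~4, so she has the same amount of it in
both runs. (If $c=0$ there is no such good.) We show that she receives
strictly less of $A$ in the lying run.

\smallskip
\textit{Case 1: $A$ is full at this point.} In the truthful run she takes a
ration of $A$ of index $c+1$. In the lying run she gets at most a ration of
larger index, so it is enough to see that its base is no larger. If
$c\ge1$, then $D_A$ is the same in both runs. Her moves in Stage~2 are
consecutive, so $A$ is closed when she reaches it in one run if and only if
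it is in the other. Hence the base is no larger. If $c=0$, the truthful
base is $g(D_A)$. The lie lowers $D_A$ by one, so an extra ration in the
lying run has this same base.

\smallskip
\textit{Case 2: in the truthful run she is the only agent to sit at $A$.}
Her truthful share then consists of $A$ and better goods. Her share in the
lying run includes a positive amount of $A'$, so it has less of $A$.

\smallskip
\textit{Case 3: in the truthful run she sits at $A$ with others, and in the
lying run she sits elsewhere.} We claim that someone sits at $A$ in the
lying run. By Lemma~\ref{lem.feasible} she then receives at most $B$ of
$A$, as a ration or as a leftover, compared with more than $B$ in the
truthful run.

Suppose that nobody does. Let $v$ be the first agent other than $i$ to sit
at $A$ in the truthful run. She does so in Stage~2, since otherwise she
would sit at $A$ in the lying run too. Until then $A$ is not full in the
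truthful run. We show by induction over the earlier turns that every good
other than $A$ has at least as many seated agents in the lying run as in
the truthful run.

The turns of $i$ preserve this, since in the truthful run she sits at $A$.
Consider another agent. If she finds her first choice full in Stage~1 of
the truthful run, she does so in the lying run, and is a walker in both. If
she sits at $j$ in some turn of the truthful run, then in the same turn of
the lying run all goods she bids above $j$ are full. So she either sits at
$j$ or finds it full. This completes the induction. The same reasoning now
shows that $v$ sits at $A$ in the lying run, a contradiction.

\smallskip
\textit{Case 4: in the truthful run she sits at $A$ with others, and in the
lying run she also sits at $A$.} In the lying run she takes $c+q$ rations,
where $q\ge1$.

Every other agent takes the same seat, in the same turn, in both runs. This
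is clear if $c\ge1$, since $i$ then sits in the same turn of both. If
$c=0$, she sits earlier in the truthful run. In the interval, the seating
could diverge only if another agent found $A$ full in the truthful run and
took its last seat in the lying run. That would leave no seat for $i$.
Since $i$ sits at $A$ in Stage~2 of the lying run, it also follows that no
ration of index $1$ is taken from $A$ in either run.

For each run, list the following edges in order of time. For $i$, list her
moves. For each $v\ne i$, list the edges from $v$ to all the goods in her
bid, down to the one at which she sits. Edges on this list that are not
moves join vertices that are already connected. So $v$ takes a ration from
a good above her seat exactly when the corresponding edge is useful. If
$c=0$, then $iA$ is the only edge at $i$ in the truthful list, and we may
postpone it to her turn in Stage~2 without affecting which edges are
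useful. Now the lying list is the truthful list with $q$ edges inserted. By
Lemma~\ref{lem.forest}, the lie gives the other agents no new rations and
removes at most $q$ of their rations. In particular their fines do not
rise, and neither do the indices of their surviving rations.

By~\eqref{eq.share}, it remains to show that the lie raises the remainder
$R$ of good $A$ by less than $\phi(c+q)-\phi(c)$. The $\zeta$-terms of the
rations of $A$ total at most $n\zeta<2n\zeta q$. So it suffices to show
that the total base of the extra rations of $A$ falls by no more than the
second term of $\phi$ rises. All rations of $A$ are taken after its seats
have been filled. There are three possibilities.
\begin{enumerate}
\item[(a)] In the truthful run, some agent seated at $A$ took more than $K$
rations. Then that run has no extra rations of $A$, and their total base
cannot fall.
\item[(b)] There is no such agent, and $c+q\le K$. Then the lying run has
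no such agent either. In each run, the number of extra rations of $A$ is
the smaller of $K$ and the number of rations of $A$ of index at most $k$.
This falls by at most $q$, and the base $g(D_A+1)$ does not fall. So the
total base falls by at most $2\tau q$.
\item[(c)] There is no such agent, and $c\le K<c+q$. The total base falls
by at most $2\tau K\le4\tau K-2\tau c$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Equitability}

\begin{theorem}\label{thm.equit}
For fixed $\eps\in(0,1/10)$ and $2\le k\le\sqrt{\log n}/\log\log n$, the SR
mechanism has $\beta_k\ge(1-2\eps)^2k\tau$ w.h.p.
\end{theorem}

Letting $\eps$ tend to $0$ slowly enough gives $\beta_k\ge(1-o(1))k\tau$.

\begin{proof}
Let $\ell=\lceil\log n\rceil$, $\eta=1/(s-2)!$, $z=2x^{1-\eps}$ and
$\Lambda=xze^z$. Then $\Lambda=e^{o(x)}$. Also
$\eta=(\log n)^{-\omega(1)}$, because $s=\Omega(\log\log n)$. W.h.p.\ the
first choices satisfy
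\begin{equation}\label{eq.tops}
\sum_{j:\,D_j\ge s}D_j\le\eta n,\qquad \sum_j z^{D_j+1}\le n\Lambda,
\qquad \max_j D_j\le\ell .
\end{equation}
The first two bounds follow from Markov's inequality, since the
expectations are at most $n/(s-1)!$ and $nze^z$. The third fails with
probability at most $n/\ell!$.

Condition on first choices satisfying~\eqref{eq.tops}. The first sum counts
every walker, and at least one seated agent of every full good. So there
are at most $\eta n$ walkers and at most $\eta n$ full goods. We reveal the
rest of the lists entry by entry. An entry in one of the positions
$2,\ldots,n/2$ falls in a previously determined set $S$ with conditional
probability at most $2|S|/n$.

\begin{lemma}\label{lem.regular}
W.h.p., throughout the run, at most $ne^{-2x}$ goods are closed and every
component of $G$ contains at most $\ell^3$ goods.
\end{lemma}

\begin{proof}
For $t\le n/2$, a walker finds her first $t$ goods full with probability at
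most $(2\eta)^{t-1}$. So w.h.p.\ every walker sits at one of her first
$\ell$ goods. Moreover, the expected number of walkers with more than $K$
rations is at most $n(2\eta)^K$. The expected number of goods that appear
in positions $2,\ldots,\ell$ of the lists of $K$ or more walkers is at most
$n(2\eta\ell)^K$. Both expectations are at most $ne^{-3x}$, since
$K=\Omega(x/\log\log n)$ and $2\eta\ell=(\log n)^{-\omega(1)}$. Markov's
inequality gives the first claim.

For the second, group the walkers by first choice. The \textit{entries} of
a group are its common first choice and positions $2,\ldots,\ell$ of its
members' lists. There are at most $\eta n$ groups, each with at most
$\ell^2$ entries. Call two groups adjacent if an entry of one equals an
entry of the other. If $\ell$ groups form a connected set, we can choose a
spanning tree on them and a pair of equal entries for each tree edge. There
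are at most $(e\eta n)^\ell\ell^{4(\ell-1)}$ such choices in all. The
$\ell-1$ chosen equations form a forest on the entries, and different
groups have different first choices. So the equations hold with probability
at most $(2/n)^{\ell-1}$. The union bound is
$e\eta n(2e\eta\ell^4)^{\ell-1}=o(1)$.

Agents other than walkers are leaves of $G$. Hence w.h.p.\ every component
with more than one good has all its goods among the entries of fewer than
$\ell$ groups.
\end{proof}

Consider a walker $i$ for whom the bounds of Lemma~\ref{lem.regular} hold
at the start of her turn in Stage~2. Given the first choices, the state at
that moment is independent of the rest of her list. Call a position
$r\in\{2,\ldots,k\}$ \textit{spoiled} if, at that moment, $\pi_i(r)$ is
closed or lies in the same component as an earlier good on her list. For
$1\le r\le k$ let
\[ y_r=\begin{cases}2&\text{if $r$ is spoiled},\\
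\tau(D_{\pi_i(r)}+1)&\text{otherwise.}\end{cases} \]
If she sits at one of her top $k$ goods, she receives more than $B>k\tau$
of it. If not, then at each unspoiled position $r$ she takes a ration with
base at least $g(D_{\pi_i(r)}+1)$. Since $1/D\ge\tau(2-\tau D)$ for all
$D>0$, we have $g(D)\ge(1-2\eps)\tau(2-\tau D)$. So her top $k$ goods give
her at least
\[ (1-2\eps)\,\tau\sum_{r=1}^k(2-y_r). \]
It therefore suffices to show that w.h.p.\ no such walker has
$\sum_r y_r>(1+2\eps)k$.

Put $W_r=e^{(1-\eps)xy_r}$. As $x\tau=\log x$, an unspoiled position
holding good $j$ has $W_r=(z/2)^{D_j+1}$. By~\eqref{eq.tops}, the sum of
$W_1$ over all walkers is at most $\sum_jD_j(z/2)^{D_j+1}\le n\Lambda$. For
$r\ge2$, the conditional expectation of $W_r$ given the past is at most
\[ 2\Lambda+\frac2n\big(ne^{-2x}+k\ell^3\big)e^{2(1-\eps)x}\le3\Lambda , \]
where we used $e^{2x}\le n$, which holds because $k\ge2$. By Markov's
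inequality applied to $\prod_rW_r$, the expected number of such walkers
with $\sum_ry_r>(1+2\eps)k$ is at most
\[ n(3\Lambda)^k\,n^{-(1-\eps)(1+2\eps)}=n^{-\eps+2\eps^2+o(1)}=o(1).
\qedhere \]
\end{proof}

\section{A Limit for All Strategy-Proof or Envy-Free Mechanisms}

We now show that the SR mechanism is asymptotically optimal. The bound
assumes neither efficiency nor symmetry.

\begin{theorem}\label{thm.limit}
Let $k=o(\log n)$. Every mechanism that is strategy-proof or envy-free has
$\E\beta_k\le(1+o(1))k\tau$, where the $o(1)$ does not depend on the
mechanism.
\end{theorem}

Fix $\eps\in(0,1/4)$ and let $d=\lfloor(1-2\eps)/\tau\rfloor$. Define
\[ H=\{j:D_j\ge d-1\},\quad H^+=\{j:D_j\ge d\},\quad \mu=\E|H^+|,\quad
\psi(h)=\binom{h-1}{k-1}\Big/\binom{n-1}{k-1}. \]
Call an agent \textit{unlucky} if her first choice is in $H^+$ and her next
$k-1$ choices are in $H$. Let $X$ be the number of unlucky agents.

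\begin{lemma}\label{lem.unlucky}
We have $\mu\ge n^{2\eps}/e$. With probability $1-n^{-\Omega(1)}$,
\begin{equation}\label{eq.event}
(1-\eps)\mu\le|H^+|\le(1+\eps)\mu \quad\text{and}\quad
X\ge(1-\eps)^2d\mu\,\psi(|H|)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $d\le x$, we have $d\log d\le(1-2\eps)x$. Therefore
\[ \frac\mu n\ge\binom nd n^{-d}\Big(1-\frac1n\Big)^{n-d}\ge\frac{d^{-d}}e
\ge e^{-(1-2\eps)x-1}, \]
which gives the bound on $\mu$. The events $D_j\ge d$ are pairwise
negatively correlated, so $|H^+|$ has variance at most $\mu$. Chebyshev's
inequality gives the first part of~\eqref{eq.event}.

Condition on first choices satisfying that part. Then $X$ is binomial, with
at least $d|H^+|$ trials and success probability
$\psi(|H|)\ge(\mu/2n)^{k-1}$. Its mean is at least
$n(\mu/2n)^k\ge n^{2\eps}(2e)^{-k}\ge n^\eps$. Chebyshev's inequality gives
the second part.
\end{proof}

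\begin{proof}[Proof of Theorem~\ref{thm.limit}]
Suppose the mechanism is envy-free. An agent who ranks $j$ first has at
least as much of $j$ as anyone else. So nobody has more than $1/(d-1)$ of a
good in $H$. By Lemma~\ref{lem.unlucky},
$\E\beta_k\le k/(d-1)+n^{-\Omega(1)}$.

Now suppose it is strategy-proof. Fix an agent $i$ and the lists of the
others. Let $f(j)$ be the largest amount of good $j$ that $i$ can obtain by
any bid. By strategy-proofness, every list that begins with $j$ obtains
exactly $f(j)$.

Define $H_i$ and $H_i^+$ like $H$ and $H^+$, but counting only agents other
than $i$. Then $\pi_i(1)\in H^+$ if and only if $\pi_i(1)\in H_i$, and in
that case $H=H_i$. So $i$ is unlucky exactly when her top $k$ goods all lie
in $H_i$. Give her the weight
\[ w_i=\begin{cases}1/\psi(|H_i|)&\text{if $|H_i|\ge k$ and
$|H_i^+|\le(1+\eps)\mu$},\\0&\text{otherwise,}\end{cases} \]
which does not depend on $\pi_i$. Let $Y_i$ be her amount of her top $k$
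goods if she is unlucky, and $0$ otherwise.

For each $r\le k$ and $j\in H_i$, the probability over $\pi_i$ that she is
unlucky and $\pi_i(r)=j$ is $\psi(|H_i|)/n$. Hence, if $w_i>0$,
\[ \E_{\pi_i}[w_iY_i]\le\frac kn\sum_{j\in H_i}f(j)
=k\,\E_{\pi_i}\big[a_{i\pi_i(1)}\one\{\pi_i(1)\in H^+\}\big]. \]
Averaging over the other lists and summing over $i$, we get
\[ \E\sum_iw_iY_i\le
k\,\E\sum_{i:\,w_i>0}a_{i\pi_i(1)}\one\{\pi_i(1)\in H^+\}
\le k\big((1+\eps)\mu+1\big). \]
The last step holds because the inner sum is at most the total supply
$|H^+|$ of these goods, and $|H^+|\le(1+\eps)\mu+1$ whenever some weight is
positive.

On the event~\eqref{eq.event}, every unlucky agent has weight
$1/\psi(|H|)$, so $\sum_iw_iY_i\ge(1-\eps)^2d\mu\beta_k$. It follows that
\[ \E\beta_k\le\frac{1+\eps+1/\mu}{(1-\eps)^2}\cdot\frac kd+n^{-\Omega(1)}. \]
In both cases the theorem follows, since $n^{-\Omega(1)}=o(\tau)$ and
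$\eps$ is arbitrary.
\end{proof}

\section{Two Other Mechanisms}

In this section we generate the lists from a single sequence of independent
uniform \textit{draws} of goods. An agent takes the next draw whenever more
of her list is needed. Her list begins with her draws, with repetitions
deleted.

\subsection{The Synchronized Greedy Mechanism}

\begin{theorem}\label{thm.sg}
Let $k=o(\log n)$. For the SG mechanism, $\beta_k/\tau\to1$ in probability
and $\E\beta_k=(1+o(1))\tau$.
\end{theorem}

\begin{proof}
In SG, an agent's amount of her top $k$ goods equals the time at which the
last of them is exhausted. Every good in $H$ is exhausted by time
$1/(d-1)$. So Lemma~\ref{lem.unlucky} gives both upper bounds.

For the lower bounds we must control the cascades in which agents leave one
exhausted good for another. Fix $\eps>0$, and let
$h=\lceil(1+2\eps)/\tau\rceil$ and $p=e^{-(1+\eps)x}$. Say that an agent
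\textit{reaches} $j$ through a set $S$ if every good she prefers to $j$ is
in $S$. Let $C$ be the least set that contains every good reached through
it by at least $h$ agents. Define $C_i$ in the same way without agent $i$.
Then $C_i\subseteq C$, and $C_i$ is independent of $\pi_i$.

A good exhausted by time $1/(h+1)$ has been consumed by at least $h+1$
agents. Each of them reaches it through the goods exhausted strictly
earlier. By induction on the time of exhaustion, it lies in every $C_i$.
Thus if $\beta_k\le1/(h+1)$, some agent $i$ has her top $k$ goods in $C_i$.
This has probability at most $\Pr(|C|>pn)+np^k$, and $np^k=n^{-\eps}$.

To bound $|C|$, build it one good at a time. Each agent draws until her
latest draw is outside the current set, and we add a good when it is the
latest draw of at least $h$ agents. Let $S$ be the set of goods that occur
at least $h$ times among the first $2n$ terms of the sequence of draws. Let
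$Y$ be the number of those terms that lie in $S$. Then
\[ \E Y\le 2n\,\frac{2^{h-1}}{(h-1)!}=ne^{-(1+2\eps-o(1))x}, \]
so w.h.p.\ $Y\le pn<n$. As long as at most $2n$ draws have been made, the
current set is contained in $S$, and all but at most $n$ of the draws lie
in it. So if $Y<n$, the process stops before draw $2n$, and
$|C|\le|S|\le Y$. Hence $\beta_k>1/(h+1)$ w.h.p., and $\eps$ is arbitrary.
\end{proof}

\subsection{The Two Pools Mechanism}

If efficiency is not required, a simpler mechanism comes within a constant
factor of the optimum for all $k=o(\log n)$.

Fix $\eps\in(0,1/2)$ and let $b=\lceil3/\tau\rceil$. Split the agents into
fixed halves, of sizes $n_1=\lceil n/2\rceil$ and
$n_2=\lfloor n/2\rfloor$. The first half gets a pool containing
$((1-2\eps)n_1+2\eps n_2)/n$ of each good, and the second half gets the
rest. In each pool, an amount $\eps/2$ of each good is reserved and cut
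into $b$ equal portions.

The agents of each half are served from their pool in a fixed order. Of
each good, an agent is offered all the remaining unreserved stock, plus one
untouched portion if there is one. She accepts the offers in the order of
her bid until she has exactly $1-2\eps$. Finally, whatever remains in each
pool is divided equally among the agents of the \emph{other} half. This
gives each of them $2\eps$ more.

\begin{theorem}\label{thm.pools}
The Two Pools mechanism is sd-strategy-proof. For fixed $\eps\in(0,1/2)$
and $k=o(\log n)$, it has $\beta_k\ge\min\{1-2\eps,\ \eps k\tau/13\}$
w.h.p.
\end{theorem}

\begin{proof}
The unreserved stock of a pool never falls below
$\eps(n-1)-\eps n/2\ge\eps n/3$, so every agent can collect $1-2\eps$. Her
bid affects neither her offers nor what she receives from the other pool.
Bidding truthfully maximizes what she collects from her top $r$ goods, for
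every $r$. This proves the first claim.

At all times, at least $\eps n/6$ goods in a pool have unreserved stock at
least $\eps/6$. An agent has finished once she has drawn
$\lceil6/\eps\rceil$ distinct such goods, so she makes $O(1)$ draws in
expectation. Hence w.h.p.\ each half makes at most $n\log x$ draws.

Call a good \textit{spent} in a pool if it has no untouched portion there.
A spent good has been drawn at least $b$ times by that half. The expected
number of goods that occur at least $b$ times in $n\log x$ draws is at most
$n(\log x)^b/b!=ne^{-(3-o(1))x}$. So w.h.p.\ at most $ne^{-5x/2}$ goods are
ever spent in either pool.

If this bound holds at the start of an agent's turn, then at least half of
her top $k$ goods are spent with probability at most
$2^ke^{-5xk/4}=n^{-5/4+o(1)}$. So w.h.p.\ every agent is offered at least
$(k/2)\cdot\eps/(2b)\ge\eps k\tau/13$ of her top $k$ goods.
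\end{proof}

\begin{corol}\label{cor.threshold}
Fix $\theta\in(0,1)$. The least $k$ for which $\E\beta_k\ge\theta$ can be
achieved is $O(1)$ for unrestricted mechanisms,
$\Theta(\sqrt{\log n/\log\log n})$ for strategy-proof mechanisms, and
$\Omega(\log n)$ for SG.
\end{corol}

\begin{proof}
The first claim follows from Proposition~\ref{prop.opt}(a). For the second,
let $k=\lfloor\gamma\sqrt{\log n/\log\log n}\rfloor$ with $\gamma>0$ fixed,
so that $k\tau\to\gamma^2/2$. If $\gamma^2<2\theta$, then
Theorem~\ref{thm.limit} rules out this $k$, and hence every smaller one. If
$\gamma$ is large enough, Theorem~\ref{thm.pools} with $2\eps<1-\theta$
gives the required mechanism. If the third claim failed, some
$k=o(\log n)$ would suffice for SG along a subsequence, contradicting
Theorem~\ref{thm.sg}.
\end{proof}

\section{Discussion}

Our efficient mechanism covers $k\le\sqrt{\log n}/\log\log n$. At the top
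of that range the optimal share has order $1/\log\log n$. We have not
determined whether an efficient, strategy-proof mechanism can reach a
constant share at $k=O(\sqrt{\log n/\log\log n})$. Nor have we determined
the leading constant in Corollary~\ref{cor.threshold}; our lower bound on
it is $\sqrt{2\theta}$.

The other question we leave open concerns fairness. Averaging the SR
mechanism over all orders of the agents makes it symmetric. This preserves
strategy-proofness and, as $\beta_k$ is concave, the bound on $\E\beta_k$.
But an average of efficient allocations need not be efficient. Can the
factor $k$ be gained by a mechanism that is efficient, strategy-proof and
symmetric, or even envy-free in the lexicographic sense?

\appendix
\section{Equitability without Incentive Constraints}
\label{sec.opt}

Part (a) below is the usual first-moment calculation for off-line load
balancing (see~\cite{ABKU,SEK}). We include it for completeness.

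\begin{prop}\label{prop.opt}
\mbox{}
\begin{enumerate}
\item[(a)] W.h.p.\ some allocation has $\beta_2\ge1/4$. For each fixed
$\theta\in(0,1)$ there is a constant $k$ such that w.h.p.\ some allocation
has $\beta_k\ge\theta$.
\item[(b)] W.h.p.\ every lexicographically most equitable allocation has
$\beta_2\ge1/18$.
\end{enumerate}
\end{prop}

\begin{proof}
Any partial allocation can be completed, so we construct partial ones.

(a) By Hall's theorem, we can give every agent exactly $\theta$ of her top
$k$ goods unless, for some $u\le\theta n$, a set of $u$ goods contains the
top $k$ goods of at least $v=\lceil u/\theta\rceil$ agents. For a given $u$
this has probability at most $\binom nu\binom nv(u/n)^{kv}$. When $k=2$ and
$\theta=1/4$, that is at most $(e^54^{-4}(u/n)^3)^u\le(0.6u/n)^u$. In
general it is at most $(e^2(u/n)^{k-2})^v$, which is at most $(0.6u/n)^u$
once $e^2\theta^{k-3}\le0.6$. The sum over $u$ is $O(1/n)$.

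(b) Let $L=\log n/\log\log n$ and $D^*=\max_jD_j$. The optimal value of
$\beta_1$ is $1/D^*$. By Lemma~\ref{lem.unlucky} with $k=1$, w.h.p.\
$D^*\ge0.9L$. Call $j$ \textit{heavy} if $D_j\ge0.6L$, and \textit{light}
otherwise. The expected number of agents with a heavy first choice is at
most $n^{0.4+o(1)}$. So w.h.p.\ there are at most $n^{0.41}$ such agents,
and hence at most $n^{0.41}$ heavy goods. Also $\sum_jD_j^2\le n\log n$
w.h.p.

Given such first choices, each of the following has expected number
$O(n^{-0.18}\log n)$, so w.h.p.\ none occurs:
\begin{itemize}
\item an agent whose top two goods are both heavy;
\item two agents with heavy first choices and the same second choice;
\item two agents with heavy second choices and the same first choice.
\end{itemize}
Thus each agent with a heavy good among her top two also has a light one
there, and each light good plays this role for at most two agents.

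Give everyone $1/D^*$ of her first choice. This leaves at least $1/3$ of
every light good. Give each agent with a heavy good among her top two a
further $1/18$ of her light one. Give each remaining agent $2/9$ of her
share in the partial allocation of (a) with $k=2$ and $\theta=1/4$, which
also amounts to $1/18$. These additions use only light goods, and at most
$2/18+2/9=1/3$ of each. The result has optimal $\beta_1$ and
$\beta_2\ge1/18$, so the same holds for every lexicographically most
equitable allocation.
\end{proof}

\end{document}
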